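# Optimal Coresets for $k$-Median in Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the size of $\epsilon$-coresets for $k$-Median in edge-weighted graphs of any fixed treewidth $t$. It is $\Theta(k/\epsilon)$ for trees, and for every $t\ge2$ it is
$$\Theta_t\Big(\frac k\epsilon\,\big(\log\log\min\{k,1/\epsilon\}\big)^{3/2}\Big).$$
The best published bounds were $\tilde O(kt/\epsilon^2)$ and $\Omega(kt/\epsilon)$. The constant in our upper bound is $t^{O(t)}$, and we show that $t^{\Omega(t)}$ is necessary. The construction uses partial colorings and, for fixed $t$, runs in time $\tilde O(|E|)+\mathrm{poly}(k/\epsilon)$. The matching lower bound embeds a weighted form of Tusnády's problem into a graph of treewidth two.

## 1 Introduction

We ask how many points are needed to summarize a clustering instance in the shortest-path metric of a graph of bounded treewidth.

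**Coresets for $k$-Clustering.** Let $G=(V,E)$ be a connected graph with positive edge lengths and shortest-path metric $d$. A *center set* is a nonempty set $C$ of at most $k$ vertices. For $w:V\to\mathbb R_{\ge0}$, let
$$\mathrm{cost}(w,C)=\sum_x w(x)\,d(x,C).$$
We identify a data set $X\subseteq V$ with its indicator function. An *$\epsilon$-coreset* of $X$ for $k$-Median is a weight function $w$ with $\mathrm{cost}(w,C)\in(1\pm\epsilon)\,\mathrm{cost}(X,C)$ for all center sets $C$. Its *size* is the size of its support.

**Clustering in Graph Metrics.** Baker, Braverman, Huang, Jiang, Krauthgamer and Wu [BBH+20] proved that graphs of treewidth $t$ have coresets of size $\tilde O(k^3t/\epsilon^2)$, and noted that $k^3$ can be lowered to $k^2$. They also proved a lower bound of $\Omega(kt/\epsilon)$. Cohen-Addad, Saulpic and Schwiegelshohn [CSS21] improved the upper bound to $k(t+\log k)\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$. These bounds are more than a factor $1/\epsilon$ apart. We close the gap for every fixed $t$, and both bounds have to move.

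### 1.1 Our Results

Logarithms are binary. Throughout,
$$\kappa=\min\{k,1/\epsilon\},\qquad \Lambda(x)=(\log\log(x+3))^{3/2}.$$
Let $N(k,t,\epsilon)$ be the least integer such that every data set in every graph of treewidth at most $t$ has an $\epsilon$-coreset of at most that size.

**Theorem 1.1** (Optimal Coresets; see Theorem 3.1). *For all $t\ge2$, $k\ge1$ and $0<\epsilon<1$, we have $N(k,t,\epsilon)\le t^{O(t)}\cdot\frac k\epsilon\Lambda(\kappa)$.*

For fixed $k$ and $t$ this is $O(1/\epsilon)$, with no logarithmic factor. When both $k$ and $1/\epsilon$ grow, the factor $\Lambda(\kappa)$ is unavoidable.

**Theorem 1.2** (Coreset Size Lower Bound; see Theorem 4.1). *For all $k\ge1$ and $0<\epsilon<1/3$, we have $N(k,2,\epsilon)=\Omega(\frac k\epsilon\Lambda(\kappa))$.*

Hence $N(k,t,\epsilon)=\Theta_t(\frac k\epsilon\Lambda(\kappa))$ for every $t\ge2$. Trees behave differently: $N(k,1,\epsilon)=\Theta(k/\epsilon)$, by Proposition 3.7 and the lower bound for stars in [BBH+20]. Graphs of treewidth two are planar, so Theorem 1.2 also rules out size $O(k/\epsilon)$ for planar graphs.

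The factor $t^{O(t)}$ in Theorem 1.1 cannot be replaced by $t^{o(t)}$, even for $k=1$.

**Theorem 1.3** (Dependence on Treewidth; see Theorem 4.2). *There is $c>0$ such that $N(k,t,\epsilon)\ge(ct)^t\,k/\epsilon$ for all $t\ge2$, $k\ge1$ and $\epsilon\le2^{-t^2}$.*

Both lower bounds allow the coreset to use any vertex of the graph. We do not determine $N$ when $t$ is large compared with $\log(1/\epsilon)$. In that range the bound of [CSS21] is smaller than ours.

### 1.2 Technical Contributions

The construction repeatedly removes a constant fraction of the points by a partial coloring. Three ideas keep logarithmic factors out of the error.

1. The Voronoi diagram of any center set has treewidth at most $t$. This lets us write the cost as a signed sum of $O(tk)$ terms, each involving one cluster and at most $t+1$ centers.
2. Behind a separator, each term is a maximum of $O(t)$ affine functions, which we expand digit by digit. Each digit can be balanced *exactly* on all large pieces of a separator hierarchy. So only the lowest levels of the hierarchy contribute, whatever its depth.
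3. Points at different distances from their cluster center must be balanced together, but only over $K=O(\log\kappa)$ consecutive distance scales. Position in the hierarchy and scale then form a two-dimensional range problem, with discrepancy $O_t(\log^{3/2}K)$.

The lower bound shows that this two-dimensional problem really occurs. In our gadget, the place where a center is attached sets a threshold on position. The length of its edge sets a threshold on scale.

### 1.3 Related Work

Sampling gives coresets for minor-free graphs [BJKW21], and size $\tilde O(k\,d_{VC}/\epsilon^2)$ when metric balls have VC-dimension $d_{VC}$ [CDR+25]. In general metrics the factor $\epsilon^{-2}$ is necessary [CLSS22]. Summarizing by low-discrepancy colorings is classical [MWW93], and it beats $\epsilon^{-2}$ for one center in low-dimensional Euclidean space [BCJ+22, HHHW23, AS24].

Our upper bound borrows several tools. Viewing distances across a separator as min-linear functions is from [BBH+20]. Lemma 3.5 is a hierarchical form of their structural lemma, in the style of [Fre85]. Rings around an approximate solution are from [Che09], and iterated reweighting by partial colorings is as in [RR20]. Lemma 3.3(a) is a graph analogue of the inclusion–exclusion formulas of [NW92, Ede95]. Our treatment of list segments is the partial coloring argument known for permutations and rectangles; see [Sri97].

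Tusnády's problem asks for the discrepancy of $n$ points with respect to axis-parallel rectangles. Nikolov [Nik17] proved the bound $O(\log^{3/2}n)$, and Wei [Wei26] recently matched it for $\pm1$ colorings. We need the same exponent against sparse real weights, and prove this in Lemma 4.4. Ullrich [Ull26] treats real weights in dimension $d\ge3$, with exponent $d-1-o(1)$, using tent functions, a small ball inequality and counting. Our proof has similar ingredients: the Riesz product of Halász [Hal81], which Temlyakov [Tem95] used for small ball inequalities like Talagrand's [Tal94], and an entropy argument as in [Tem13]. Theorem 1.3 uses a determinant bound from [MNT20].

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $z_+=\max\{z,0\}$.

**Definition 2.1** (Tree Decomposition and Treewidth). A tree decomposition of $G$ is a tree $\mathcal T$ whose nodes carry *bags* of vertices. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The width is the largest bag size minus one. The treewidth is the least possible width.

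By duplicating bags, we may assume that $\mathcal T$ has maximum degree $3$, and that each vertex $v$ has its own node $\nu(v)$ whose bag contains $v$.

A set $S$ *separates* $x$ from $B$ if every path from $x$ to $B$ meets $S$, possibly at an endpoint. In that case
$$d(x,B)=\min_{s\in S}\,\{d(x,s)+d(s,B)\}.\tag{1}$$
Every bag on the path from $\nu(x)$ to $\nu(c)$ separates $x$ from $c$. A graph with $m$ vertices and treewidth at most $t$ has at most $tm$ edges, and has a decomposition of width at most $t$ with at most $m$ nodes.

**Voronoi Cells.** The *cell* of $c\in C$ consists of the vertices whose nearest center is $c$, with ties broken by a fixed order. If $x$ is in the cell of $c$, so is every shortest path from $x$ to $c$. Hence cells are connected.

**Partial Coloring.** A *constraint* on $y\in\mathbb R^n$ is an inequality $|\langle y,v\rangle|\le\lambda\|v\|_2$ with $\lambda\ge0$. Its *price* is $e^{-\lambda^2/16}$. It is *exact* if $\lambda=0$.

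**Lemma 2.2** ([LM15]). *Given $m$ constraints of total price at most $n/16$ and a small $\delta>0$, there is $y\in[-1,1]^n$ that satisfies them and has $|y_i|\ge1-\delta$ for at least $n/2$ indices. It can be found with probability at least $0.1$ in time $\mathrm{poly}(m,n,1/\delta)$.*

## 3 Coresets for $k$-Median in Graph Metrics

**Theorem 3.1** (Coreset for Graph $k$-Median). *Let $G$ have treewidth at most $t$, where $t\ge2$. Let $k\ge1$ and $0<\epsilon<1$. Every $X\subseteq V$ has an $\epsilon$-coreset supported on $X$ of size $t^{O(t)}\frac k\epsilon\Lambda(\kappa)$. For fixed $t$, it can be computed with probability $0.9$ in time $\tilde O(|E|)+(k/\epsilon)^{O(1)}$, where the exponent does not depend on $t$.*

**Iterated Reweighting.** The construction repeats the following step, which is proved in Section 3.1.

**Lemma 3.2** (One Round). *Let $w\ge0$ have support size $n\ge128k$, let $A$ be a center set, and let $\Phi=\mathrm{cost}(w,A)$. There is $w'\ge0$, supported on at most $7n/8$ points of the support of $w$, such that for every center set $C$,*
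$$|\mathrm{cost}(w',C)-\mathrm{cost}(w,C)|\le t^{O(t)}\,\frac kn\,\Lambda\big(\min\{k,n/k\}\big)\,\big(\Phi+\mathrm{cost}(w,C)\big).$$

**Putting It Together.**

*Proof of Theorem 3.1.* Let $A$ be an $O(1)$-approximate solution for $X$. Start from any $(\epsilon/2)$-coreset supported on $X$, for example $X$ itself. Write the current support size as $n=\xi\,\Lambda(\kappa)k/\epsilon$. Apply Lemma 3.2 as long as $\xi>\xi_0$, where $\xi_0\ge128$ is chosen below.

While $w$ is an $\epsilon$-coreset, we have $\Phi+\mathrm{cost}(w,C)=O(\mathrm{cost}(X,C))$. Also $\min\{k,n/k\}\le\xi\kappa\Lambda(\kappa)$, and $\Lambda(\xi\kappa\Lambda(\kappa))=O(\sqrt\xi\,\Lambda(\kappa))$. So a round changes the cost of $C$ by at most $t^{O(t)}\epsilon\,\xi^{-1/2}\,\mathrm{cost}(X,C)$.

The values of $\xi$ decrease geometrically, so the changes add up to at most $t^{O(t)}\epsilon\,\xi_0^{-1/2}\,\mathrm{cost}(X,C)$. For a suitable $\xi_0=t^{O(t)}$ this is at most $\frac\epsilon2\mathrm{cost}(X,C)$. By induction, $w$ remains an $\epsilon$-coreset throughout. The running time is treated in Section 3.6. ∎

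### 3.1 Bounding the Error of One Round

We need two tools. The first reduces $k$ centers to $t+1$ centers, and is proved in Section 3.2.

**Lemma 3.3** (Few Centers). *Let $A$ and $C$ be center sets.*

*(a) There are at most $2|C|$ nonempty sets $B_l\subseteq C$ of size at most $t+1$, and signs $\sigma_l$, such that for all $x\in V$ and $\theta\ge0$,*
$$(\theta-d(x,C))_+=\sum_l\sigma_l\,(\theta-d(x,B_l))_+.$$

*(b) For $a\in A$, let $C_a$ be the set of $c\in C$ whose $C$-cell meets the $A$-cell of $a$. Then $\sum_a|C_a|=O(tk)$.*

The second tool is a discrepancy bound. A *block with $K$ classes* consists of:

- a set $Y\subseteq V$ with factors $\alpha_x\in[0,1]$ for $x\in Y$;
- a *class* $j(x)$ for each $x\in Y$, taken from $K$ consecutive integers;
- a *feature* $u_s:Y\to[0,1]$ for each $s\in V$.

A sequence $v:\mathbb Z\to[0,1]$ is *slow* if, for every $i\ge0$, the value $\lfloor2^iv(j)\rfloor$ changes at most $i+2$ times as $j$ increases. A function $f:Y\to[0,1]$ is *admissible* if there are slow sequences $(v_s)_{s\in V}$ and a nonempty set $B$ of at most $t+1$ vertices such that
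$$f(x)=\max_{s\in S}\big(u_s(x)-v_s(j(x))\big)_+\quad\text{whenever $S$ separates $x$ from $B$.}$$

**Theorem 3.4** (Discrepancy of a Block). *For every block with $K$ classes and every $\beta\ge2$, there are at most $t^{O(t)}|Y|^2$ constraints, of total price at most $|Y|/\beta$, with the following property. If $y\in[-1,1]^Y$ satisfies them, then every admissible $f$ has*
$$\Big|\sum_{x\in Y}y_x\alpha_xf(x)\Big|\le t^{O(t)}\,\beta\,\log^{3/2}(2K).$$
*No constraints are used if $|Y|\le\beta$.*

The proof is in Section 3.3.

*Proof of Lemma 3.2.* Since $n>k$, we have $\Phi>0$. Partition the support of $w$ into clusters by the cells of $A$, and ignore empty clusters. Let $W_a$ be the weight of the cluster of $a$, and put $\Delta_a=\Phi/(kW_a)$. For $x$ in this cluster, define
$$r(x)=d(x,a),\qquad j(x)=\min\{j\in\mathbb Z_{\ge0}:r(x)\le2^j\Delta_a\},\qquad\rho(x)=2^{j(x)}\Delta_a.$$
Since $\rho(x)\le2r(x)+\Delta_a$, we get $\sum_xw(x)\rho(x)\le3\Phi$.

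Let $\tau=6\Phi/n$, and let $Z$ be the set of support points with $w(x)\rho(x)\le\tau$. Then $|Z|\ge n/2$. Put $\alpha_x=w(x)\rho(x)/\tau$ for $x\in Z$, and let $Z_a$ be the part of $Z$ in the cluster of $a$. Finally, let $K=\lceil\log(2\min\{k,n/k\})\rceil$. With at most $K$ classes, the bound of Theorem 3.4 is at most $\beta\Gamma$, where
$$\Gamma=t^{O(t)}\Lambda(\min\{k,n/k\}).$$

**The Constraints.** We impose three kinds of constraints on $y\in[-1,1]^Z$.

1. *Exact constraints.* We require $\sum_{x\in Z}y_xw(x)r(x)=0$, and $\sum_{x\in Z_a}y_xw(x)=0$ for each $a$.
2. *Near blocks.* Cut $\mathbb Z_{\ge0}$ into *bands* of $K$ consecutive classes. For each $a$ and each band, apply Theorem 3.4 to the points of $Z_a$ in that band, with $\beta=96$ and
$$u_s(x)=\frac{r(x)+d(a,s)-d(x,s)}{2\rho(x)}.$$
3. *Far blocks.* For each $a$ and all $1\le g\le j$, apply Theorem 3.4 to the points of $Z_a$ of class $j$, with $\beta=96(j-g+1)^2$ and
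$$u_s(x)=\Big(1-\frac{z_s(x)}{2^{g+3}\Delta_a}\Big)_+,\qquad z_s(x)=d(x,s)+d(s,a)-r(x).$$

All features lie in $[0,1]$ by the triangle inequality. The total price is at most $(k+1)+|Z|/96+2|Z|/96\le|Z|/16$.

Apply Lemma 2.2 with $\delta=1/n$. After negating $y$ if needed, at least $n/8$ coordinates are at most $-1+1/n$. Extend $y$ by zero. Let $w'$ be zero on those coordinates, and $w'(x)=(1+y_x)w(x)$ elsewhere. Zeroing these coordinates changes the cost of $C$ by at most $\mathrm{cost}(w,C)/n$. It remains to bound $\sum_xy_xw(x)d(x,C)$.

**Reducing to One Cluster.** Fix $C$. Let $D_a=d(a,C)$, and let $J_a\ge0$ be the least integer with $D_a\le2^{J_a}\Delta_a$. For $x\in Z_a$ and $B\subseteq C$, define
$$\psi_B(x)=(r(x)+D_a-d(x,B))_+,\qquad\psi_\emptyset=0.$$
Since $D_a\le d(a,B)$, we have $\psi_B(x)\le2r(x)$. Also $\psi_C(x)=r(x)+D_a-d(x,C)$. The exact constraints therefore give
$$\sum_xy_xw(x)d(x,C)=-\sum_aE_a,\qquad E_a=\sum_{x\in Z_a}y_xw(x)\psi_C(x).$$
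With $k_a=|C_a|$, we will show that
$$|E_a|=O\big(\tau\Gamma\,(tk_a+2^{J_a})\big).\tag{2}$$
This suffices. The triangle inequality gives $\sum_aW_aD_a\le\Phi+\mathrm{cost}(w,C)$, so
$$\sum_a2^{J_a}\le\sum_a\Big(1+\frac{2D_a}{\Delta_a}\Big)\le\frac{3k\,(\Phi+\mathrm{cost}(w,C))}{\Phi}.$$
Together with Lemma 3.3(b), this yields $\sum_a|E_a|=O(t^2\Gamma k/n)\,(\Phi+\mathrm{cost}(w,C))$.

To prove (2), fix $a$ and drop it from $D_a,J_a,\Delta_a$. On $Z_a$ we have $\psi_C=\psi_{C_a}$. By Lemma 3.3(a) with $\theta=r(x)+D$, this is a signed sum of at most $2k_a$ functions $\psi_B$ with $1\le|B|\le t+1$.

**Points of Class at Most $J$.** For such a set $B$, let $c_s=d(a,s)+d(s,B)-D\ge0$. Define
$$v_s(j)=\min\{1,\,c_s/(2^{j+1}\Delta)\}\ \text{ for }j\le J,\qquad v_s(j)=1\ \text{ for }j>J.$$
This sequence is slow: up to $J$ it is nonincreasing, and it lies in $[2^{-i},1)$ for at most $i$ values of $j$. By (1), the function $\mathbf 1[j(x)\le J]\,\psi_B(x)/(2\rho(x))$ is admissible in every near block. Truncating $v_s$ at $1$ is harmless because $u_s\le1$. So in each band, the points of class at most $J$ contribute $O(k_a\tau\Gamma)$ to $E_a$.

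This handles the two highest bands that meet $\{0,\dots,J\}$. Lower bands exist only if $J\ge2K$. There are at most $J/K$ of them, and their points have class at most $J-K$.

- If $2^K\ge k$, they contribute $O(\tau\Gamma\,2^KJ/K)=O(\tau\Gamma\,2^J)$.
- Otherwise $2^K\ge n/k$. Using only $|y_x|\le1$ and $\psi_C\le2\rho$, they contribute at most $2W_a\Delta\,2^{J-K}\le\tau2^J$.

**Points of Class Above $J$.** Let $B^J=\emptyset$, and $B^g=\{c\in B:d(a,c)\le2^{g+2}\Delta\}$ for $g>J$. If $x$ has class $j>J$ and $c\in B\setminus B^j$, then $d(x,c)>3\rho(x)\ge r(x)+D$. Hence
$$\psi_B(x)=\psi_{B^j}(x)=\sum_{g=J+1}^j\big(\psi_{B^g}(x)-\psi_{B^{g-1}}(x)\big).$$
At most $t+1$ values of $g$ have $B^g\ne B^{g-1}$. Fix one, let $R=2^{g+3}\Delta$, and let $B'\in\{B^g,B^{g-1}\}$ be nonempty.

Put $q_s=d(a,s)+D-d(s,B')$. Then $q_s\le D+\max_{c\in B'}d(a,c)\le R$. If $S$ separates $x$ from $B'$, then (1) gives
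$$\frac{\psi_{B'}(x)}R=\max_{s\in S}\frac{(q_s-z_s(x))_+}R=\max_{s\in S}\big(u_s(x)-\min\{1,1-q_s/R\}\big)_+.$$
In the last equality, if $z_s(x)>R$ or $q_s<0$, the terms for $s$ on both sides are zero. So $\psi_{B'}/R$ is admissible in the far block $(a,j,g)$, with constant sequences $v_s$. Therefore
$$\sum_{j\ge g}\Big|\sum_{x\in Z_a:\,j(x)=j}y_xw(x)\psi_{B'}(x)\Big|\le\sum_{j\ge g}\tau\,2^{g+3-j}\cdot96(j-g+1)^2\,\Gamma=O(\tau\Gamma).$$
Summing over $g$ and over the sets $B$ gives $O(tk_a\tau\Gamma)$. This proves (2). ∎

### 3.2 Reduction to Few Centers

*Proof of Lemma 3.3.* (a) Contract every $C$-cell to its center. The resulting graph $H$ is a minor of $G$, so it has a tree decomposition of width at most $t$ with at most $|C|$ nodes.

Fix $x$ and $\theta$, and let $U=\{c\in C:d(x,c)\le\theta\}$. Let $c\in U$, and let $v$ lie on a shortest path from $x$ to $c$. The center $c'$ nearest to $v$ satisfies $d(x,c')\le d(x,v)+d(v,c)\le\theta$. So $c$ is joined to the center nearest to $x$ by a walk in $H[U]$. Thus $U$ is empty or connected in $H$.

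If $U\neq\emptyset$, the nodes whose bags meet $U$ therefore form a subtree. A tree edge belongs to this subtree exactly when the intersection of its two bags meets $U$, because that intersection separates the two bags in $H$. A tree has one more node than it has edges. Hence
$$\mathbf 1[d(x,C)\le\theta]=\sum_{\text{bags }B}\mathbf 1[d(x,B)\le\theta]-\sum_{\text{edges }BB'}\mathbf 1[d(x,B\cap B')\le\theta],$$
where empty sets are omitted. This also holds if $U=\emptyset$. Integrating over $\theta$ proves (a).

(b) Consider the bipartite graph on the disjoint union of $A$ and $C$ that joins $a$ to each $c\in C_a$. In every bag of $\mathcal T$, replace each vertex by its nearest centers in $A$ and in $C$. Since cells are connected, this is a tree decomposition of the bipartite graph, of width at most $2t+1$. So the graph has at most $(2t+1)\cdot2k$ edges. ∎

### 3.3 Bounding the Discrepancy of a Block

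We use two lemmas, which are proved in Sections 3.4 and 3.5. Let $p=2t+2$.

**Lemma 3.5** (Structural Lemma). *Let $Y\subseteq V$ with $n=|Y|\ge2$. There is a collection of pieces $P\subseteq Y$, each with a level $1\le h\le\log n$ and a set $S_P$ of at most $p$ vertices, such that:*

1. *The pieces of level $h$ are pairwise disjoint, and there are at most $7n/2^h$ of them.*
2. *For every nonempty $B\subseteq V$, all but at most $|B|$ points of $Y$ can be partitioned into pieces, at most $7|B|$ of each level, such that for each of these pieces $S_P$ separates every $x\in P$ from $B$.*

**Lemma 3.6** (Complexity of Max-Linear Functions). *For $u,v\in[0,1]^p$, let $F(u,v)=\max_s(u_s-v_s)_+$. Let $b_i=3(p+1)(2i+6)^p$. There are functions $G_i(u,v)$ and families $\mathcal Q_i$ of subsets of $[0,1]^p$, for $i\ge0$, such that:*

1. *$|F-\sum_{i=0}^I2^{-i}G_i|\le2^{-I}$ for every $I\ge0$.*
2. *$G_i(u,v)$ depends only on $\lfloor2^iu\rfloor$ and $\lfloor2^iv\rfloor$.*
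3. *Every $u$ lies in at most $b_i$ sets of $\mathcal Q_i$. For every $v$, the function $G_i(\cdot,v)$ is a signed sum of at most $b_i$ indicators of sets of $\mathcal Q_i$.*

*Proof of Theorem 3.4.* Let $n=|Y|$. If $n\le\beta$ the bound is trivial, so assume $n>\beta$. Take the pieces of Lemma 3.5. For $x\in P$, let $u^P(x)=(u_s(x))_{s\in S_P}$, with coordinates repeated so that there are exactly $p$. Let $I=\lceil\log n\rceil$. For each $0\le i\le I$, set
$$\beta_i=4\beta(i+1)^2,\qquad h_i=\big\lceil\log\big(7\beta_iK\,2^{(i+1)p}\big)\big\rceil,$$
and impose the following constraints.

**High Levels.** Split each piece of level $h>h_i$ according to the value of $(j(x),\lfloor2^iu^P(x)\rfloor)$. This gives at most $K2^{(i+1)p}$ parts. On each part, require $\sum y_x\alpha_x=0$. The total price is at most $7n2^{-h_i}K2^{(i+1)p}\le n/\beta_i$.

**Low Levels.** For each piece $P$ of level $h\le h_i$ and each $Q\in\mathcal Q_i$, form the list of the points $x\in P$ with $u^P(x)\in Q$, sorted by class. The lists have total length at most $L=b_ih_in$. So they contain at most $L2^{-q}$ complete dyadic segments of length $2^q$.

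Let $q_0=\lceil\log(3b_ih_i\beta_i)\rceil$. For each such segment, impose the constraint whose vector is $\alpha$ restricted to the segment, with $\lambda=6\sqrt{(q_0-q)_+}$. The total price is at most
$$\sum_{q\ge q_0}L2^{-q}+\sum_{q<q_0}L2^{-q}4^{q-q_0}\le3L2^{-q_0}\le n/\beta_i.$$
Any contiguous segment of a list is a disjoint union of dyadic segments, at most two of each length. So on every contiguous segment,
$$\Big|\sum y_x\alpha_x\Big|\le12\sum_{q<q_0}\sqrt{(q_0-q)2^q}=O\big(\sqrt{b_ih_i\beta_i}\big).\tag{3}$$

Over all $i$, the price is at most $\sum_i2n/\beta_i\le n/\beta$. There are at most $\log n$ levels, so the number of constraints is $O(b_In\log^2n)\le t^{O(t)}n^2$.

**Summing the Errors.** Let $f$ be admissible, with set $B$. Partition $Y$ as in Lemma 3.5(2). The leftover points contribute at most $t+1$. On each piece, $f(x)=F(u^P(x),v^P(j(x)))$, where $v^P=(v_s)_{s\in S_P}$. Replacing $F$ by $\sum_{i\le I}2^{-i}G_i$ changes the total by at most $n2^{-I}\le1$.

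Fix $i$. On a piece of level above $h_i$, the term $G_i$ is constant on each part, so it contributes zero. Now take a piece of level at most $h_i$. Since the sequences are slow, the classes split into at most $p(i+3)$ intervals on which $\lfloor2^iv^P(j)\rfloor$ is constant. On each interval, $G_i$ is a signed sum of at most $b_i$ indicators of contiguous list segments. By (3),
$$\Big|\sum_xy_x\alpha_xf(x)\Big|\le t+2+\sum_{i\ge0}2^{-i}\cdot7(t+1)h_i\cdot p(i+3)b_i\cdot O\big(\sqrt{b_ih_i\beta_i}\big).$$
The theorem follows from three estimates:
$$h_i=O\big(t(i+1)\log\beta\,\log(2K)\big),\qquad\sqrt\beta\log^{3/2}\beta=O(\beta),\qquad\sum_i2^{-i}(i+3)^{O(t)}=t^{O(t)}.\qquad∎$$

### 3.4 Proof of the Structural Lemma

*Proof of Lemma 3.5.* Mark the nodes $\nu(x)$ for $x\in Y$. A *region* is a single node of $\mathcal T$, or a subtree with at most two neighboring nodes outside it. The separator of a single node is its bag. The separator of any other region is the union of the bags of its outside neighbors.

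Starting from $\mathcal T$, we split every region $R$ with $q\ge2$ marked nodes as follows. Choose a node $z\in R$ such that each component of $R-z$ has at most $q/2$ marked nodes. If $R$ has two outside neighbors $n_1,n_2$, let $z'\in R$ be the median of $z,n_1,n_2$. Otherwise let $z'=z$. The children of $R$ are $\{z\}$, $\{z'\}$ and the components of $R-\{z,z'\}$.

There are at most $7$ children, each with at most $q/2$ marked nodes. A component is adjacent to at most one outside node other than $z'$, since $z'$ lies on the path between any two of $z,n_1,n_2$. So the children are regions. Each child defines a piece of level $\lfloor\log q\rfloor$, consisting of the points whose nodes it contains, and $S_P$ is its separator.

Split regions with the same value $h=\lfloor\log q\rfloor$ are not nested, so they are disjoint. There are at most $n/2^h$ of them, which proves item 1.

For item 2, descend from $\mathcal T$, and split a region only if it meets $\nu(B)$ and has at least two marked nodes. For each $h$, at most $|B|$ regions are split. At most $|B|$ final regions meet $\nu(B)$, and each of them holds at most one point. In any other final region, the tree path from one of its nodes to $\nu(B)$ contains a node whose bag is part of the separator. ∎

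### 3.5 Complexity of Max-Linear Functions

*Proof of Lemma 3.6.* Add a coordinate $u_0=v_0=0$, and let
$$F_i=2^{-i}\max_{0\le s\le p}\big(\lfloor2^iu_s\rfloor-\lfloor2^iv_s\rfloor\big),\qquad G_i=2^i(F_i-F_{i-1}).$$
Then $F_{-1}=0$ and $|F-F_i|\le2^{-i}$, which gives item 1.

Write $U=\lfloor2^iu\rfloor$ and $W=\lfloor2^iv\rfloor$, and let $e,e'$ be their parity vectors. Then
$$G_i=\max_s(U_s-W_s)-\max_s(U_s-e_s-W_s+e'_s)\in\{-1,0,1\},$$
which gives item 2.

A set of $\mathcal Q_i$ is specified by three things: the parity vector $e$; an index $s\in\{0,\dots,p\}$; and, for each $s'\ne s$, a dyadic interval of integers in $[0,2^{i+2})$ that must contain $U_{s'}-U_s+2^i$. Every $u$ lies in at most $(p+1)(i+3)^p$ such sets.

Fix $v$. Let $\Omega_{e,s}$ be the set of $u$ with parity vector $e$ for which $s$ is the first maximizer of $U_s-W_s$. Then
$$G_i=\sum_{e,s}\big(-\mathbf 1_{\Omega_{e,s}}+\mathbf 1_{\Omega_{e,s}\cap\{G_i\ge0\}}+\mathbf 1_{\Omega_{e,s}\cap\{G_i\ge1\}}\big).$$
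Each of these $3(p+1)2^p$ sets is either empty, or is defined by $e$ and an upper bound on each difference $U_{s'}-U_s$. A prefix of $[0,2^{i+2})$ is a disjoint union of at most $i+3$ dyadic intervals. So each set is a disjoint union of at most $(i+3)^p$ members of $\mathcal Q_i$. ∎

### 3.6 Running Time

Fix $t$. In time $\tilde O(|E|)$ we compute:

- an $O(1)$-approximate solution $A$ [Tho05];
- an initial $(\epsilon/2)$-coreset, supported on a set $X_0\subseteq X$ of size $\tilde O(k^3/\epsilon^2)$ [BBH+20];
- a tree decomposition of width at most $2t+1$ [Kor21], which affects only the constant in $t^{O(t)}$;
- an exact distance oracle with query time $O(\log|V|)$ [CZ00].

Take the minimal subtree of $\mathcal T$ containing $\nu(X_0)$, and suppress its other nodes of degree two. The result has $O(|X_0|)$ nodes, and its node set is closed under medians. In Section 3.4, the node $z$ can be chosen to be a marked node or a median of three marked nodes. So all hierarchies can be built on this small tree.

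In each round only $\mathrm{poly}(n)$ blocks have $|Y|>\beta$, and their constraints can be listed with $\mathrm{poly}(n)$ operations and oracle queries. The output of Lemma 2.2 can be checked, so failed attempts are repeated. This completes the proof of Theorem 3.1.

### 3.7 Trees

**Proposition 3.7.** *$N(k,1,\epsilon)=O(k/\epsilon)$.*

*Proof.* Let $A$ be optimal, with cost $\Phi$. We may assume $\Phi>0$. Put $\tau=\epsilon\Phi/(8k)$ and root the tree. Working upward, mark a vertex whenever the part of its subtree not yet cut off has cost to $A$ above $\tau$, and cut that part off. Also mark both ends of each edge between two $A$-cells. Then close the marked set under lowest common ancestors.

This marks $O(k/\epsilon)$ vertices. Each remaining component has cost at most $\tau$ and at most two marked neighbors, and $O(k/\epsilon)$ components have two. Greedily merge components that have the same single neighbor. We obtain $O(k/\epsilon)$ parts, each of cost at most $2\tau$ and each inside one $A$-cell.

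Keep the marked data points. In each part, Carathéodory's theorem gives at most four weighted data points that preserve the total weight, the cost to $A$, and the total distance to each neighbor.

Fix $C$. At most $2k$ parts contain a center or an edge between two $C$-cells. On every other part, $d(x,C)-d(x,s)$ is constant for some neighbor $s$, so there is no error. On an exceptional part in the cell of $a$, we have $|d(x,C)-d(a,C)|\le d(x,a)$, so the error is at most $4\tau$. The total error is at most $8k\tau=\epsilon\Phi$. ∎

## 4 Size Lower Bounds

**Theorem 4.1** (Lower Bound for Treewidth Two). *For all $k\ge1$ and $0<\epsilon<1/3$, there is a data set in a graph of treewidth at most $2$ for which every $\epsilon$-coreset has size $\Omega(\frac k\epsilon\Lambda(\kappa))$.*

**Theorem 4.2** (Lower Bound in Terms of Treewidth). *There is $c>0$ such that for all $t\ge2$, $k\ge1$ and $\epsilon\le2^{-t^2}$, there is a data set in a graph of treewidth at most $t$ for which every $\epsilon$-coreset has size at least $(ct)^tk/\epsilon$.*

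For $\epsilon<1/3$, stars require size $\Omega(k/\epsilon)$ [BBH+20]. So we may assume that $\kappa$ (in Theorem 4.1) or $t$ (in Theorem 4.2) exceeds a large absolute constant.

Both proofs start from a vector that has no good sparse approximation. Given a norm on $\mathbb R^m$, call $(w,s)$ a *$\Gamma$-hard pair* if $w\in(0,1]^m$ is rational, $s\in[m]$, and
$$\|w-w'\|>\Gamma m/s\quad\text{for every $w'\in\mathbb R^m$ with at most $s$ nonzero entries.}$$

**Lemma 4.3** (cf. [Tem13]). *There is an absolute constant $C_0$ with the following property. Suppose $\|\cdot\|\le\|\cdot\|_1$ and $\Gamma\ge1$. If there is no $\Gamma$-hard pair, then $[0,1]^m$ is covered by $C_0^m$ balls of radius $2\Gamma$.*

*Proof.* By continuity, for every $w\in[0,1]^m$ and $s\in[m]$, some $s$-sparse vector is within $\Gamma m/s$ of $w$. Let $s_j=\lfloor2^{-j}m\rfloor$, and let $J$ be the first index with $s_J=0$. Choose $s_j$-sparse vectors $w^j$ with $\|w-w^j\|\le2^{j+1}\Gamma$, where $w^0=w$ and $w^J=0$. The last choice is valid because $\|w\|\le m<2^J$.

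Then $w=\sum_{j<J}(w^j-w^{j+1})$. The $j$-th term has norm at most $6\cdot2^j\Gamma$ and at most $n_j=\min\{m,2s_j\}$ nonzero entries. By the volume bound in each coordinate subspace, all such vectors are covered by
$$\binom m{n_j}(1+12\cdot4^j)^{n_j}=\exp\big(O((j+1)2^{-j}m)\big)$$
balls of radius $2^{-j}\Gamma$. Multiply these counts and add the radii. ∎

### 4.1 Sparse Approximation of Planar Point Sets

For a permutation $\pi$ of $[m]$, define the norm
$$\|y\|_\pi=\max_{p,q\in[m]}\Big|\sum_{i\le p,\ \pi(i)\le q}y_i\Big|.$$

**Lemma 4.4.** *There is an absolute constant $\eta>0$ such that the following holds for all large $\ell$. Let $m=(\ell+1)2^\ell$ and $\lambda=(\ell+1)^{3/2}$. Then for some $\pi$, the norm $\|\cdot\|_\pi$ has an $\eta\lambda$-hard pair.*

*Proof.* For a dyadic interval $I\subseteq[0,1)$, let $h_I$ be $-1$ on its left half, $+1$ on its right half, and $0$ elsewhere. Let $g_I(x)=\int_x^1h_I$, which is the tent of height $|I|/2$ on $I$. For $R=I\times J$, put $h_R=h_I\otimes h_J$ and $g_R=g_I\otimes g_J$. Let $\mathcal R_i$ be the set of dyadic rectangles of area $2^{-i}$, so that $|\mathcal R_\ell|=m$.

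**Choosing the Points.** Order $\mathcal R_\ell$ by decreasing width. The function $g_I-\frac{|I|}4\mathbf 1_I$ is orthogonal to every function that is affine on $I$. This includes $g_{I'}$ whenever $|I'|>|I|$. Rectangles of the same shape are disjoint. Hence $\tilde g_R=(g_I-\frac{|I|}4\mathbf 1_I)\otimes g_J$ is orthogonal to all earlier $g_{R'}$. Moreover,
$$\langle g_R,\tilde g_R\rangle=\|\tilde g_R\|_2^2=\frac{|I|^3}{48}\cdot\frac{|J|^3}{12}=\frac{2^{-3\ell}}{576}.$$
So $g_R$ has distance at least $\|\tilde g_R\|_2$ from the span of the earlier tents. The Gram determinant of $(g_R)_{R\in\mathcal R_\ell}$ is therefore at least $(2^{-3\ell}/576)^m$.

For independent uniform points $z_1,\dots,z_m$ in the unit square, the mean of $\det(g_R(z_x))^2$ is $m!$ times the Gram determinant (the continuous Cauchy–Binet formula). We can thus fix points, with all coordinates distinct, such that
$$|\det(g_R(z_x))|^{1/m}\ge\sqrt{m/e}\cdot\frac{2^{-3\ell/2}}{24}\ge\frac\lambda{40m}.$$
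Number the points by first coordinate, and let $\pi$ give the ranks of their second coordinates. Define the seminorms
$$S_i(y)=\sum_{R\in\mathcal R_i}\Big|\sum_xy_xg_R(z_x)\Big|.$$
The $\ell_1$-ball of radius $\sigma$ has volume $(2\sigma)^m/m!$. Hence
$$\mathrm{vol}\{y:S_\ell(y)\le\sigma\}\le(218\,\sigma/\lambda)^m.\tag{4}$$

**A Riesz Product.** Let $F(u)=\sum_xy_x\mathbf 1[z_x\le u]$. Then $|F|\le\|y\|_\pi$ and $\langle F,h_R\rangle=\sum_xy_xg_R(z_x)$. For $0\le j\le\ell$, let $f_j=\sum\pm h_R$ over the rectangles $R\in\mathcal R_\ell$ of width $2^{-j}$, where $h_R$ gets the sign of $\langle F,h_R\rangle$.

Consider a product $f_{j_1}\cdots f_{j_q}$ with $j_1<\dots<j_q$. On each dyadic rectangle $R$ of width $2^{-j_q}$ and height $2^{j_1-\ell}$, it equals $\pm h_R$. Indeed, only the last factor changes sign horizontally there, and only the first changes sign vertically.

So for $0<\gamma\le1/4$, the function $\Psi=\prod_j(1+\gamma f_j)$ is nonnegative and has integral $1$. Expand it, and group the terms of degree at least two by $j_1$ and $b=j_q-j_1$. This gives
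$$2\|y\|_\pi\ge\langle F,\Psi-1\rangle\ge\gamma S_\ell(y)-\sum_{b=1}^\ell\gamma^2(1+\gamma)^{b-1}S_{\ell+b}(y).$$
With $S'=\sum_{b=1}^\ell(5/4)^bS_{\ell+b}$, we obtain
$$S_\ell(y)\le\frac2\gamma\|y\|_\pi+\gamma S'(y).\tag{5}$$

**Comparing Volumes.** Let $y$ be uniform in $[-\frac12,\frac12]^m$. If $R$ contains $m_R$ points, then $\mathbb E|\sum_xy_xg_R(z_x)|\le|R|\sqrt{m_R}$. Cauchy–Schwarz within each of the $i+1$ shapes gives $\mathbb ES_i\le(i+1)\sqrt{m2^{-i}}$. Hence $\mathbb ES_{\ell+b}\le(b+1)2^{-b/2}\lambda$. Since $5/4<\sqrt2$, we get $\mathbb ES'\le C_1\lambda$ for an absolute constant $C_1$. So the subset $Q$ of this cube on which $S'\le2C_1\lambda$ has volume at least $1/2$.

Suppose that $\eta\le1/16$, that $\eta\lambda\ge1$, and that there is no $\eta\lambda$-hard pair. By Lemma 4.3, some ball of radius $2\eta\lambda$ meets $Q$ in a set of volume at least $\frac12C_0^{-m}$. Translate this set so that it contains the origin. Its points then satisfy $\|y\|_\pi\le4\eta\lambda$ and $S'(y)\le4C_1\lambda$. By (5) with $\gamma=\sqrt\eta$, they satisfy $S_\ell(y)\le(8+4C_1)\sqrt\eta\,\lambda$. Now (4) gives
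$$\tfrac12C_0^{-m}\le\big(218(8+4C_1)\sqrt\eta\big)^m.$$
This is false for a small enough absolute constant $\eta$. ∎

### 4.2 Lower Bound for Treewidth Two

*Proof of Theorem 4.1.* Take the largest $\ell$ with $m=(\ell+1)2^\ell\le\frac12\log\kappa$. Lemma 4.4 gives a permutation $\pi$ and a $\Gamma$-hard pair $(w,s)$ with $\Gamma=\Theta(\Lambda(\kappa))$. Set
$$H=2^m,\quad D=(m+1)H,\quad r_i=2^{m-\pi(i)},\quad k'=\lfloor k/2\rfloor,\quad M=\Big\lfloor\frac\Gamma{25\epsilon s}\Big\rfloor.$$
We have $D\le(m+1)\sqrt\kappa$ and $s\le m$. So $D\le\min\{k',M\}$ for large $\kappa$. Choose $\mu>0$ such that all the numbers $\mu w_i/r_i$ are integers.

The graph has $k'$ *roots*, joined in a path by edges of length $2D$. Each root $a$ has a leaf $a^*$ at distance $D$, and $M$ copies of the following gadget.

- There is a path $a,b_0,b_1,\dots,b_m$ with edges of length $H$.
- For each $i\in[m]$ there are $\mu w_i/r_i$ *data vertices of type $i$*. Each is joined to $a$ by an edge of length $r_i$, and to $b_i$ by an edge of length $(i+1)H-r_i$.
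- For each $0\le p\le m$ and $T\in\{1,2,4,\dots,H\}$ there are $s+1$ *candidates of type $(p,T)$*. Each is a leaf joined to $b_p$ by an edge of length $D+T-(p+1)H$.

The root is not counted as part of a gadget. The set $X$ consists of all data vertices.

**Treewidth Analysis.** Each gadget is a tree, so together with its root it has treewidth at most $2$. These graphs are glued at single vertices and by bridges. Hence $G$ has treewidth at most $2$.

**The Center Sets.** Suppose $\omega$ is an $\epsilon$-coreset of size at most $k'Ms/2$. Call a gadget *light* if it contains at most $s$ coreset vertices. At least half of the gadgets are light. So some $\lceil k'/M\rceil$ roots, which we call *active*, together have at least $k'/2$ light gadgets. Select $\lceil k'/2\rceil$ of these gadgets.

We consider center sets that consist of the inactive roots, the leaves $a^*$ of the active roots, and one candidate in each selected gadget. Each candidate may have any type, and we take a copy outside the coreset. This uses at most $k$ centers. (If exactly $k$ are required, pad with fixed, very distant leaves.) Every such set $C$ has
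$$\mathrm{cost}(X,C)\le\mu Mm\big(k'+\lceil k'/M\rceil D\big)\le3k'\mu Mm.\tag{6}$$

**Error Analysis.** An active root is at distance $D$ from $a^*$ and farther from every candidate. So the choice made in one gadget affects no distance outside it. The error $\mathrm{cost}(X,C)-\mathrm{cost}(\omega,C)$ is therefore a constant plus one term $e(p,T)$ for each selected gadget, where $(p,T)$ is the type chosen there.

Fix a selected gadget. Give $a$ height $0$, give $b_p$ height $(p+1)H$, and give the data vertices of type $i$ height $r_i$. Each edge among these vertices has length equal to the difference of heights. Hence $d(a,b_p)=(p+1)H$ and $d(b_p,b_{p'})=|p-p'|H$. A data vertex $x$ of type $i$ is at distance $(p+1)H-r_i$ from $b_p$ if $i\le p$, and at distance $(p+1)H+r_i$ otherwise. Comparing the candidate with $a^*$, we get
$$d(x,C)=D+r_i-\mathbf 1[i\le p]\,(2r_i-T)_+.$$
The candidate is the nearest center to every $b_{p'}$, at distance $D+T+(|p-p'|-p-1)H$. For the other candidates, the distance is such an expression plus a constant. So the coreset vertices that are not data vertices contribute a function of $p$ plus a function of $T$.

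All such functions cancel in the combination
$$\mathcal L=\big[2e(p,T/2)-e(p,T)-e(p,H)\big]-\big[2e(0,T/2)-e(0,T)-e(0,H)\big].$$
For powers of two $R\le H$ and $T$, we have
$$2(R-T/2)_+-(R-T)_+-(R-H)_+=R\,\mathbf 1[R\ge T].$$
Let $\omega_i$ be the coreset weight on the data vertices of type $i$ in this gadget, and put $w'_i=\omega_ir_i/\mu$. For $p,q\in[m]$ and $T=2^{m+1-q}$, we obtain
$$\mathcal L=-2\mu\sum_{i\le p,\ \pi(i)\le q}(w_i-w'_i).$$
The vector $w'$ is $s$-sparse, so $|\mathcal L|>2\mu\Gamma m/s$ for some $p,q$. The coefficients of $\mathcal L$ sum to zero, and the positive ones sum to $4$. Thus $\max e-\min e>\mu\Gamma m/(2s)$.

Choose the maximizing type in every selected gadget, and then the minimizing type. The errors of these two center sets differ by more than $k'\mu\Gamma m/(4s)$. By (6), they differ by at most $6\epsilon k'\mu Mm$. This forces $M>\Gamma/(24\epsilon s)$, a contradiction. So every $\epsilon$-coreset has size greater than $k'Ms/2=\Omega(k\Gamma/\epsilon)$. ∎

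### 4.3 Lower Bound in Terms of Treewidth

We use three facts from [MNT20] about the factorization norm $\gamma_2$:

- it is multiplicative under Kronecker products;
- the $q\times q$ triangular all-ones matrix has $\gamma_2=\Theta(\log q)$;
- a matrix $W_0$ of rank $r$ has, for some $m$, an $m\times m$ submatrix $W$ with $|\det W|^{1/m}\ge\gamma_2(W_0)/O(\log r)$.

*Proof of Theorem 4.2.* Let $p=t-2$ and $q=2^p$. Let $W_0$ have rows $v\in\{0,\dots,q-1\}^p$, columns $z\in[q]^p$, and entries $\mathbf 1[z_j>v_j\ \forall j]$. It is the $p$-th Kronecker power of a triangular all-ones matrix. So it has an $m\times m$ submatrix $W$ with
$$\delta:=|\det W|^{1/m}\ge(\Omega(p))^p/O(p^2).$$
In the norm $\|Wy\|_\infty$, a ball of radius $2\Gamma$ has volume $(4\Gamma/\delta)^m$. Take $\Gamma=\delta/(5C_0)$, which is at least $1$ for large $t$. By Lemma 4.3 there is a $\Gamma$-hard pair $(w,s)$.

Let $M=\lfloor k\Gamma/(50qs\epsilon)\rfloor$. Since $qs\le q^{p+1}$ and $\epsilon\le2^{-t^2}$, we have $M\ge2k$. Choose $\mu>0$ such that $\mu w$ is integral. The graph has one root $a$ and $M$ gadgets. Each gadget contains:

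- hubs $h_0,\dots,h_p$;
- for each column $z$ of $W$, extended by $z_0=1$, a set of $\mu w_z$ data vertices, joined to each $h_j$ by an edge of length $2q+z_j$;
- for each $(v_0,v)\in\{0,1\}\times\{0,\dots,q\}^p$, a set of $s+1$ candidates, joined to each $h_j$ by an edge of length $3q-v_j$ and to $a$ by an edge of length $2q$.

Use bags that consist of $a$, the hubs of a gadget, and one more vertex of that gadget. They show that the treewidth is at most $p+2=t$.

Suppose an $\epsilon$-coreset has size at most $Ms/2$. Select $k$ gadgets that each contain at most $s$ coreset vertices. In each, open one candidate outside the coreset. All edge lengths lie in $[2q,3q]$. So in a selected gadget, the distance to the center set is:

- $3q-v_j$ for the hub $h_j$;
- $4q$ for the other candidates;
- $5q+\min_{0\le j\le p}(z_j-v_j)$ for a data vertex of column $z$.

The choice of candidate affects no distance outside its gadget. The total cost is at most $10q\mu Mm$.

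Let $e(v_0,v)$ be the error within a selected gadget, and let $\mathbf q=(q,\dots,q)$. In the combination
$$e(0,v)-e(1,v)-e(0,\mathbf q)+e(1,\mathbf q),$$
hubs and candidates cancel, and a data vertex of column $z$ has coefficient $\mathbf 1[z_j>v_j\ \forall j\ge1]$. For a row $v$ of $W$, the combination thus equals $\mu\,(W(w-w'))_v$, where $w'$ is $s$-sparse. Hence $\max e-\min e>\mu\Gamma m/(2s)$.

Comparing the two extreme center sets gives $k\mu\Gamma m/(2s)<20\epsilon q\mu Mm$, which contradicts the choice of $M$. So every $\epsilon$-coreset has size greater than $Ms/2=\Omega(k\Gamma/(q\epsilon))$. This is at least $(ct)^tk/\epsilon$ for an absolute constant $c>0$. ∎
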